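# Best-of-Both-Worlds Contextual Semi-Bandits in Time Sublinear in the Number of Arms

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that a contextual semi-bandit learner that selects $m$ of $K$ arms can be near-optimal in both the adversarial and the stochastic regime while ignoring most arms in each round. For $d$-dimensional contexts from an arbitrary unknown distribution, our algorithm has adversarial regret $\widetilde O(\sqrt{mKdT}+md^2)$ and stochastic regret $\widetilde O(Kd/\Delta_{\min}+md^2)$. It tolerates corruption and needs no context simulator. A round costs $\widetilde O(md+d^2)$ amortized operations and $\widetilde O(m)$ queries to static inner-product indexes that are rarely rebuilt. The amortized time per round is therefore $\widetilde O(m)$ for $d\le3$ and $\widetilde O(mK^{1-\Omega(1/d)})$ for every fixed $d$. Under the Hitting Set Conjecture, no polynomial saving in $K$ is possible once $d$ reaches $2^{\Theta(\log^*K)}$. On arbitrary action sets, the same method gives best-of-both-worlds regret with seven linear optimization calls per round.

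## 1 Introduction

A recommender that shows each visitor $m$ out of $K\gg m$ items faces a *contextual combinatorial semi-bandit*. It sees a feature vector, selects a set of arms, and observes their losses, whose means are linear in the features. Li, Schneider, Aleksić and Kuhn (2025) gave the first *best-of-both-worlds* (BOBW) algorithm for this problem, with regret $\widetilde O(\sqrt T)$ against adversarial losses and polylogarithmic regret against stochastic ones. Motivated by very large pools of generated ads, they also reduced its projection step to $\widetilde O(K)$ time. We ask how the cost of an entire round must scale with $K$.

**Challenges.** Two obstacles remain after the projection has been accelerated.

- **Loss Estimation.** In round $t$, the estimator of Li et al. evaluates the policy on $\lceil1/\eta_t\rceil$ simulated contexts, where $\eta_t$ is the learning rate. This number grows at least like $\sqrt t$. The estimator also forms a $d\times d$ matrix for every arm.
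- **Action Selection.** Each new context changes all $K$ scores. A sublinear algorithm must sample from a changing randomized policy without computing them.

**Contributions.**

- **Near-Optimal BOBW Regret in Sublinear Time.** For $m$-sets, we reduce the whole learning problem to static inner-product search, with overhead polylogarithmic in $K$ (Theorem 3.1). In every fixed dimension, this gives time sublinear in $K$ for every context distribution (Corollary 3.2).
- **A Nearly Matching Threshold in the Dimension.** A polynomial saving is conditionally impossible in barely superconstant dimension (Theorem 3.3).
- **Arbitrary Action Sets.** The underlying algorithm has BOBW regret on any action set with a linear optimization oracle (Theorems 2.1 and 2.2).

### 1.1 Related Work

We draw on three lines of work.

**(i) Adversarial Linear Contextual Bandits.** Neu and Olkhovskaya (2020) introduced Matrix Geometric Resampling and the ghost-sample argument used below. Zierahn et al. (2023) treated combinatorial actions, and Kuroki et al. (2024) proved BOBW bounds for $m=1$. Liu et al. (2023) and van Erven et al. (2025) remove the simulator in polynomial time, with suboptimal dependence on the dimension. Banihashem and Hajiaghayi (2026) handle general policy classes with a simulator and polynomially many oracle calls. We borrow from Schneider and Zimmert (2023) the idea of discarding observations so that the retained ones follow a frozen policy.

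**(ii) Perturbed Leaders and Best-of-Both-Worlds.** We use Follow-the-Perturbed-Leader (Kalai and Vempala, 2005) and its smoothed potential (Abernethy et al., 2014). Without contexts, it is usually paired with geometric resampling (Neu and Bartók, 2016; Chen and Honda, 2026). Our learning rate adapts that of Ito et al. (2022), and the self-bounding step follows Zimmert and Seldin (2021). Weighting the past at several time scales appears in Kapralov and Panigrahy (2011).

**(iii) Fast Estimation and Search.** Our estimator is the least-mean-squares filter of Widrow and Hoff (1960), whose averaged form was analyzed for fixed targets by Bach and Moulines (2013). Our rescaling of contexts adapts Dunagan and Vempala (2004). Jun et al. (2017) and Yang et al. (2022) use approximate inner-product search in *stochastic* bandits. Our sampler builds on lazily generated perturbations (Mussmann et al., 2017) and on searching random subsets (Aronov and Har-Peled, 2008).

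**Table 1.** Guarantees for $m$-sets up to logarithmic factors, with $\lambda=\lambda_{\min}(\mathbb E[XX^\top])$.

| | Simulator | Adversarial regret | Stochastic regret | Cost per round |
|---|---|---|---|---|
| Zierahn et al. | yes | $m\sqrt{KT/\lambda}$ | N/A | $\mathrm{poly}(K,d,T)$ |
| van Erven et al. | no | $\mathrm{poly}(K,d)\sqrt T$ | N/A | $\mathrm{poly}(K,d,T)$ |
| Li et al. | yes | $m\sqrt{KT/\lambda}$ | $m^{3/2}K/(\lambda\Delta_{\min})$ | $\mathrm{poly}(K,d,T)$ |
| **This paper** | no | $\sqrt{mKdT}+md^2$ | $Kd/\Delta_{\min}+md^2$ | $md+d^2$, plus $m$ index queries and index upkeep |

## 2 Best-of-Both-Worlds Algorithm without Resampling

Let $K\ge2$, and let $\mathcal A\subseteq\{0,1\}^K$ consist of actions with at most $m\le K$ arms. An oracle returns $a(v)\in\arg\min_{a\in\mathcal A}\langle a,v\rangle$. The horizon $T$ is known. In our upper bounds, real arithmetic, elementary functions and uniform random draws have unit cost.

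**Interaction Protocol.** In round $t$, the environment picks $\theta_{t,1},\dots,\theta_{t,K}\in\mathbb R^d$, possibly depending on the past. Let $\mathcal F_{t-1}$ be generated by these vectors and all earlier rounds. The learner sees $X_t\sim\mathcal D$, drawn independently of $\mathcal F_{t-1}$. It plays $A_t\in\mathcal A$ and observes the loss $y_{t,k}$ whenever $A_{t,k}=1$. Write $\ell_t(x)=(\langle x,\theta_{t,k}\rangle)_{k\in[K]}$.

**Assumption 1.** We have $\|X_t\|_2\le1$ and $\|\theta_{t,k}\|_2\le1$. Given $\mathcal F_{t-1}$ and $X_t$, the vector $y_t\in[-1,1]^K$ has mean $\ell_t(X_t)$ and is independent of the learner's randomness in round $t$.

The regret against fixed measurable maps $u$ from contexts to actions is
$$\mathcal R_T=\sup_u\ \mathbb E\sum_{t=1}^T\langle A_t-u(X_t),\ell_t(X_t)\rangle .$$
The *adversarial regime* makes no further assumption. In the *corrupted stochastic regime*, there are a fixed loss function $\ell$, a map $u^\star$ and a number $\Delta\in(0,1]$ such that
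$$\sum_t\sup_{x,a}|\langle a,\ell_t(x)-\ell(x)\rangle|\le C,\qquad \langle a-u^\star(x),\ell(x)\rangle\ge\Delta\|a-u^\star(x)\|_1$$
for all contexts $x$ and actions $a$. The stochastic regime is the case $C=0$. If $\Delta_{\min}$ is the smallest gap of a suboptimal action, one can take $\Delta=\Delta_{\min}/(2m)$. For *$m$-sets*, that is, $\mathcal A=\{a:\|a\|_1=m\}$, one can take $\Delta=\Delta_{\min}/2$.

The algorithm has three ingredients.

**Certificates.** A certificate $S_\mu(v)\in\{0,1\}^K$ marks arms that stay selected when the scores $v$ move by less than $\mu$. For exploration, fix a partition of the arms into $N$ groups, each contained in some action. We distinguish two cases.

- If $\mathcal A$ consists of the bases or the independent sets of a matroid, set $S_\mu(v)_k=a_k(v)\,a_k(v+2\mu\mathbf e_k)$, $\sigma=2$ and $\kappa=2K$. This includes $m$-sets, where we take $N=\lceil K/m\rceil$.
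- For a general $\mathcal A$, set $S_\mu(v)=a(v)$ if $a(v+\mu(2a(v)-\mathbf 1))=a(v)$, and $S_\mu(v)=0$ otherwise. Set $\sigma=2m+1$ and $\kappa=2mN$.

A *perturbation* is a vector $Z=\zeta_0\mathbf 1+(\zeta_1,\dots,\zeta_K)$, where the $\zeta_k$ are independent with logistic distribution function $F(z)=1/(1+e^{-z})$.

**Filters.** Time is divided into epochs. Epoch $f$ starts in round $t_f$, and its length $n_f$ is a power of two. Each epoch starts a filter $w^f_t\in\mathbb R^{K\times d}$ at zero. The filter is *live* on $\Lambda_f=[t_f,t_f+2n_f)$. It receives observed losses during its own epoch and zero labels afterwards. Epoch lengths never decrease, so at most two filters are live. Let $w_t$ be their sum.

**Recency Weights.** A *block* is an epoch or an interval obtained from one by repeated halving. Epochs have weight $c_I=1$. Every other block has weight $c_I=2-(\log_2|I|)/J$, where $J$ is defined below. Let $\mathcal P_t$ be the set of maximal blocks contained in $[1,t-1]$.

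The algorithm takes a number $\lambda>0$, a diagonal matrix $\Gamma$, and an integer $J\ge c\ln(KT/\lambda)$ of order $\ln(KT/\lambda)$. With $\Sigma=\mathbb E[XX^\top]$, we require
$$\lambda\le1/d,\qquad 0\preceq\Gamma\preceq I,\qquad\Sigma+\Gamma\succeq\lambda I,\qquad\|\Gamma\theta_{t,k}\|_2\le e^{-J}.\tag{1}$$
In the setting of Li et al., take $\Gamma=0$ and $\lambda=\lambda_{\min}(\Sigma)$. Theorem 2.2 removes this requirement. Here $c$ is a large universal constant. For a small universal constant $c_0$, set
$$\nu=\frac{c_0}J,\qquad V=\frac{\sigma\kappa J^5}\lambda,\qquad\beta_1=\frac{512\,\sigma NJ^3}{\nu\lambda}.$$
Let $n_f$ be the largest power of two not exceeding $\beta_{t_f}/(128\sigma J^2)$, and let $\alpha_f=J/(\nu\lambda n_f)$. The choice of $\beta_1$ ensures $N\alpha_f\le1/2$.

**Algorithm 1 (Recency-weighted perturbed leader).** In round $t$ of epoch $i$:

1. Set $b_t=(1+\sum_{s<t}h_s/V)^{-1/2}$ and
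$$(W_t,\beta_t)=(0,\beta_1)+\sum_{I\in\mathcal P_t}c_I\sum_{s\in I}(w_s,b_s).$$
2. Observe $X_t$ and draw independent perturbations $Z^i,Z^{i-1},Z'$. Set
$$\bar A_t=a(W_tX_t+\beta_tZ^i),\qquad h_t=\tfrac12\|\bar A_t-a(W_tX_t+\beta_tZ')\|_1.$$
3. Each live filter $f$ *explores* with probability $N\alpha_f$, in which case $S^f_t$ is the indicator of a uniformly random group. Otherwise,
$$S^f_t=S_{\beta_{t_f}/\sigma}\big(W_{t_f}X_t+\beta_{t_f}Z^f\big).$$
4. If filter $i$ explores, play an action $A_t\ge S^i_t$ closest to $\bar A_t$ in $\ell_1$. Otherwise, play $A_t=\bar A_t$.
5. For every live filter $f$ and arm $k$, set
$$w^f_{t+1,k}=(I-\nu\Gamma)w^f_{t,k}+\nu S^f_{t,k}X_t\big(\mathbf 1\{f=i\}A_{t,k}y_{t,k}-\langle X_t,w^f_{t,k}\rangle\big).$$

Throughout, $\widetilde O$ hides polylogarithmic factors in $K,d,T$ and $1/\lambda$, and $\lesssim$ hides universal constants.

**Theorem 2.1 (Best-of-both-worlds regret).** *Under (1), Algorithm 1 has the following guarantees.*

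*(i) In the adversarial regime,*
$$\mathcal R_T=\widetilde O\Big(\sqrt{\frac{\sigma\kappa mT}\lambda}+\frac{\sigma mN}\lambda\Big).$$

*(ii) In the corrupted stochastic regime,*
$$\mathcal R_T=\widetilde O\Big(\frac{\sigma\kappa}{\lambda\Delta}+\sqrt{\frac{\sigma\kappa C}{\lambda\Delta}}+\frac{\sigma mN}\lambda\Big).$$

*A direct implementation uses $O(JKd)$ memory and $O(Kd)$ amortized time per round. It makes at most seven oracle calls per round with the general certificate, and at most $2m+5$ with the matroid certificate.*

**Theorem 2.2 (Arbitrary context distributions).** *For every unknown $\mathcal D$, bounds (i) and (ii) can be achieved with $1/\lambda$ replaced by $d$ and an additional term $\widetilde O(md^2)$. The algorithm routes each context to at most one of $O(\ln T)$ copies of Algorithm 1, using $\widetilde O(d^2)$ additional memory and amortized time.*

For $m$-sets we have $mN\le2K$, and always $\mathcal R_T\le2mT$. The two bounds therefore become
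$$\widetilde O\big(\sqrt{mKdT}+md^2\big)\qquad\text{and}\qquad\widetilde O\Big(\frac{Kd}{\Delta_{\min}}+\sqrt{\frac{CKd}{\Delta_{\min}}}+md^2\Big).\tag{2}$$
The first term of each is optimal up to logarithms when $m\le K/2$, $T$ is large and $\Delta_{\min}$ is small. Indeed, contexts that are uniform on the standard basis produce $d$ unrelated semi-bandits, to which the lower bounds of Lattimore et al. (2018) and Anantharam et al. (1987) apply.

### 2.1 Regret Analysis

The first lemma lets each filter collect data from a fixed sampling rule while the policy moves. Vector inequalities are coordinatewise.

**Lemma 2.3 (Certificates).** *If $\|v'-v\|_\infty<\mu$, then $S_\mu(v)\le a(v')$. Moreover, for all $L\in\mathbb R^K$ and $\beta>0$,*
$$\mathbb E\,S_\mu(L+\beta Z)\ge e^{-\sigma\mu/\beta}\,\mathbb E\,a(L+\beta Z).$$

We analyze the *idealized run*, which omits the factor $A_{t,k}$ in Step 5. Lemma 2.3 will imply that it agrees with the real run with high probability. A quantity is *negligible* if it is at most $e^{-J/2}$ times a fixed polynomial in $K,T,J,1/\lambda$. All lemmas remain valid with the weaker bound $\|\theta_{t,k}\|_2\le2$.

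Let $q^f_k(x)$ be the probability that $S^f_{t,k}=1$ given $X_t=x$. It does not depend on $t\in\Lambda_f$. For an interval $I\subseteq\Lambda_f$, define the estimation error
$$\varepsilon^f_I(x)=\sum_{t\in I}\big(\mathbf 1\{t<t_f+n_f\}\,\ell_t(x)-w^f_tx\big)\in\mathbb R^K.$$

**Lemma 2.4 (Filter errors).** *Conditionally on $\mathcal F_{t_f-1}$, the idealized run satisfies the following for $\|x\|_2\le1$.*

*(a) Each $\langle x,w^f_{t,k}\rangle$ has $L^J$ norm at most $J$.*

*(b) For every interval $I\subseteq\Lambda_f$ and an independent $X_0\sim\mathcal D$,*
$$\mathbb E\sum_kq^f_k(X_0)\,\varepsilon^f_{I,k}(X_0)^2\lesssim KdJ^3|I|.$$

*(c) The norm of $\mathbb E\,\varepsilon^f_{\Lambda_f}(x)$ is negligible.*

A filter is thus essentially unbiased over its lifetime. Within its lifetime it lags behind the losses, and an adversary can correlate this lag with the movement of the policy. The recency weights pay for this correlation by producing a negative term at every time scale.

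**Lemma 2.5 (Be-the-leader with recency weights).** *Let $\Phi$ be concave and differentiable. Given vectors $g_t$, write $g_I=\sum_{t\in I}g_t$ and $Y_t=Y_1+\sum_{I\in\mathcal P_t}c_Ig_I$. For a block $I$ starting in round $s$, put $Y_I=Y_s$, $Y_I^+=Y_I+c_Ig_I$, and*
$$D_I=\Phi(Y_I^+)-\Phi(Y_I)-\langle\nabla\Phi(Y_I^+),c_Ig_I\rangle\ge0.$$
*Over any number of complete epochs with lengths in $[2,2^J]$,*
$$\sum_t\langle\nabla\Phi(Y_t+2g_t),g_t\rangle\le\Phi\Big(Y_1+\sum_tg_t\Big)-\Phi(Y_1)-\frac1{4J}\sum_ID_I.$$

These lemmas bound the regret by the amount of randomness in the learner's own actions.

**Lemma 2.6 (Self-bounding regret inequality).** *Let $\tau\le T$ be a random horizon with $\{t\le\tau\}\in\mathcal F_{t-1}$, and let $z=\mathbb E\sum_{t\le\tau}h_t$ in the idealized run. Up to time $\tau$, both the real regret and the regret of the idealized actions $\bar A_t$ are*
$$\lesssim J\sqrt{Vz}+\sigma mNJ^6/\lambda.$$

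All proofs for this section are in Appendix A.1.

## 3 Sublinear-Time Numerical Scheme for $m$-Set Semi-Bandits

Within an epoch, the policy stays close to a frozen one. A search structure built at the start of the epoch can therefore propose every arm that has a realistic chance of being played.

**Definition 1 (Static index).** An *index* preprocesses $n$ points of $\mathbb R^d$ in time $\mathsf P(n)$. Given $x$, it returns in time $\mathsf Q(n)$ a point whose inner product with $x$ is smallest. We assume that $\mathsf Q$ is nondecreasing and that $\mathsf P(n)\ge nd$ is superadditive.

At the start of epoch $f$, give every arm an independent random binary string of length $j_{\max}=\lceil\log_2K\rceil$. A *level-$j$ bucket* consists of the arms sharing a prefix of length $j$. Build an index for each bucket on the points $W_{t_f,k}+\omega_k$. The vectors $\omega_k$ are independent and uniform in the unit ball, and they only serve to break ties.

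For a context $x\ne0$, order the arms by increasing $\langle x,W_{t_f,k}+\omega_k\rangle$. For $x=0$, use the order of $\mathbf e_1$. The following routine generates only the perturbations that matter.

**Algorithm 2 (Lazy perturbation).** Draw $\zeta_0$. For $j=0,\dots,j_{\max}$, with $\pi_j=\min\{1,400mJ2^{-j}\}$:

1. Mark each pair of a level-$j$ bucket and a rank $r\in[J]$ independently with probability $\pi_j$. Use geometric jumps to visit only the marked pairs.
2. For each marked pair, find the $r$-th arm $k$ of the bucket, if there is one. *Keep* it if $j=0$ or if it is not among the first $J$ arms of the parent bucket.
3. For each arm kept at this level, set $\zeta_k=F^{-1}(U_k)$ with $U_k$ uniform on $(0,\pi_j)$.

Steps 2 and 3 of Algorithm 1 are then carried out on the kept arms alone. The perturbations $Z^i$ and $Z'$ use the buckets of epoch $i$, while $Z^{i-1}$ uses those of epoch $i-1$.

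**Theorem 3.1 (Reduction to static inner-product search).** *For $m$-sets, Algorithm 1 can be implemented with $\widetilde O(\mathsf P(K))$ initialization time and expected amortized time*
$$\widetilde O\Big(m\Big(\mathsf Q(K)+d+\frac{\mathsf P(K)}{Kd}\Big)\Big)$$
*per round, at a negligible change in regret. The same holds for the algorithm of Theorem 2.2, with $\widetilde O(d^2)$ additional time per round.*

**Corollary 3.2 (Fixed dimension).** *Fix $d$ and $\gamma>0$. For every context distribution, both bounds in (2) are achieved simultaneously with initialization time $\widetilde O(K^{1+\gamma})$ and expected amortized time per round*
$$\widetilde O(m)\quad\text{if }d\le3,\qquad\quad\widetilde O\big(mK^{1-1/\lfloor d/2\rfloor+\gamma}\big)\quad\text{if }d\ge4.$$

### 3.1 Conditional Lower Bound

In the Hitting Set problem, we are given two lists of $n$ subsets of a universe of size $c'\log n$. We must decide whether some set in the first list meets every set in the second. The Hitting Set Conjecture (Abboud et al., 2016) states that no $\gamma>0$ allows time $O(n^{2-\gamma})$ for every constant $c'$. We use its version for randomized word-RAM algorithms.

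**Theorem 3.3 (Barely superconstant dimension).** *Under this conjecture, there is a function $d(K)=2^{O(\log^*K)}$ with the following property. For no $\gamma>0$ does a word-RAM algorithm achieve, in dimension $d(K)$ and for all $K\le T\le K^2$, both regret $\widetilde O(\sqrt{KdT})$ and expected total time $O(TK^{1-\gamma})$. This holds even for $m=1$ and fixed, noiseless losses.*

The proofs are in Appendix A.2.

## 4 Concluding Remarks and Limitations

For $m$-sets, near-optimal learning in both regimes costs little more per round than $m$ inner-product searches. It is sublinear in $K$ in every fixed dimension, and conditionally this cannot be extended much further.

Several limitations remain. Our logarithmic factors are larger than those of Li et al.: the stochastic bound of Theorem 2.1 carries $J^7$. Outside matroids, our dependence on $m$ is also worse than theirs. The sublinear implementation covers only $m$-sets and assumes an exact index. Ill-conditioned contexts cost $\widetilde O(d^2)$ time per round and an additive $\widetilde O(md^2)$ in regret. The constants are not optimized, and we report no experiments.

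## A Appendix

### A.1 Proofs and Auxiliary Results for Section 2

Since $b_t\le1$, every epoch length is at most $\beta_1+T$, which is polynomial in $K,T,J,1/\lambda$. We take $c$ large enough that $\ln(2n_f)\le J/10$, $J\ge20$, and each negligible quantity below is at most one.

**Proof of Lemma 2.3.** For matroid bases, let $\rho_k(v)\in(-\infty,\infty]$ be the least $s$ such that $\{j\ne k:v_j\le s\}$ spans $k$. For independent sets, take the minimum of this value and zero. By the greedy algorithm, $k$ lies in every minimizer if $v_k<\rho_k(v)$ and in none if $v_k>\rho_k(v)$. The threshold $\rho_k$ does not depend on $v_k$ and is $1$-Lipschitz in $\ell_\infty$.

Hence $S_\mu(v)_k=1$ implies $v_k+2\mu\le\rho_k(v)$, and so $v'_k<\rho_k(v')$. For the second claim, condition on all noise except $\zeta_k$ and use $F(z-s)\ge e^{-s}F(z)$.

For the general certificate, suppose that $a$ is a minimizer for $v+\mu(2a-\mathbf 1)$. For every other action $a'$,
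$$\langle a'-a,v'\rangle>\langle a'-a,v\rangle-\mu\|a'-a\|_1=\langle a'-a,\,v+\mu(2a-\mathbf 1)\rangle\ge0.$$
Thus $a(v')=a$, which proves the first claim. Taking $v'=v$ shows that $a(v+\mu(2a-\mathbf 1))=a$ implies $S_\mu(v)=a$.

Adding $\mu(2a-\mathbf 1)$ to $L+\beta Z$ amounts to shifting $(\zeta_0,\dots,\zeta_K)$ by at most $(2m+1)\mu/\beta$ in $\ell_1$. The logistic log-density is $1$-Lipschitz, so
$$\mathbb P\big(S_\mu(L+\beta Z)=a\big)\ge e^{-\sigma\mu/\beta}\,\mathbb P\big(a(L+\beta Z)=a\big).$$
Multiply by $a$ and sum over $\mathcal A$. ∎

**Proof of Lemma 2.4.** Fix the filter and the arm, drop their indices, and number the live rounds $1,\dots,2n$. Set $\theta_t=0$ and $y_t=0$ for $t>n$. Define
$$M=\mathbb E[q(X)XX^\top]+\Gamma,\qquad\theta_t^\circ=\theta_t-M^{-1}\Gamma\theta_t.$$
Since $q\ge\alpha$, condition (1) gives $\frac J{\nu n}I\preceq M\preceq2I$. Therefore $\|\theta^\circ_t-\theta_t\|_2\le ne^{-J}$ is negligible and $\|\theta_t^\circ\|_2\le3$. The update reads
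$$w_{t+1}=w_t+\nu M(\theta_t^\circ-w_t)+\nu\xi_t,\tag{3}$$
where $\xi_t$ is $S_tX_t(y_t-\langle X_t,w_t\rangle)$ minus its conditional mean.

*(a)* Let $B$ be the supremum of $\|\langle x,w_t\rangle\|_{L^J}$ over $\|x\|_2\le1$ and $t\le2n+1$. It is finite. With $v_s=(I-\nu M)^{t-1-s}x$,
$$\langle x,w_t\rangle=\sum_{s<t}\langle\nu Mv_s,\theta_s^\circ\rangle+\sum_{s<t}\nu\langle v_s,\xi_s\rangle.$$
Since $r(1-r)^j\le1/(j+1)$ for $r\in[0,1]$, the first sum has absolute value at most $3(1+\ln2n)$.

For the second sum, we use the following inequality (Pinelis, 1994, Theorem 4.1). Martingale differences $\chi_s$ satisfy, for $J\ge2$,
$$\Big\|\sum_s\chi_s\Big\|_{L^J}\lesssim\sqrt J\,\Big\|\sum_s\mathbb E[\chi_s^2\mid\mathcal F_{s-1}]\Big\|_{L^{J/2}}^{1/2}+J\,\big\|\max_s|\chi_s|\big\|_{L^J}.$$
Take $\chi_s=\nu\langle v_s,\xi_s\rangle$. As $X_s$ is independent of $w_s$, we have $\|\chi_s\|_{L^J}\le2\nu(1+B)$. Taking the maximum costs a factor $(2n)^{1/J}\le2$. Moreover,
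$$\mathbb E[\chi_s^2\mid\mathcal F_{s-1}]\le\nu^2\int q(x')\langle v_s,x'\rangle^2\big(1+|\langle x',w_s\rangle|\big)^2\,\mathcal D(dx').$$
By Minkowski's inequality, the sum of these terms has $L^{J/2}$ norm at most
$$\nu^2(1+B)^2\sum_sv_s^\top Mv_s\le\nu(1+B)^2.$$
For small enough $c_0$, the martingale therefore has $L^J$ norm at most $(1+B)/2$. It follows that $B\le7+6\ln2n\le J$.

*(b)* Applying (a) to the basis vectors gives $\mathbb E\|w_t\|_2^2\le dJ^2$. Also,
$$\mathbb E\|\xi_t\|^2_{M^{-1}}\le(1+J)^2\,\mathbb E\big[q(X)X^\top M^{-1}X\big]\le d(1+J)^2.$$
Fix $s$ and put $e_t=w_t-w_s$ for $t\ge s$. By (3),
$$\mathbb E\|e_{t+1}\|_{M^{-1}}^2-\mathbb E\|e_t\|^2_{M^{-1}}=2\nu\,\mathbb E\langle e_t,\theta^\circ_t-w_t\rangle+\nu^2\mathbb E\|\theta_t^\circ-w_t\|_M^2+\nu^2\mathbb E\|\xi_t\|_{M^{-1}}^2\lesssim\nu dJ^2.$$
Summing (3) over $I=[s,t)$ gives
$$\sum_{r\in I}(\theta_r^\circ-w_r)=M^{-1}\Big(\frac{e_t}\nu-\sum_{r\in I}\xi_r\Big).\tag{4}$$
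The expected squared $M$-norm of this vector is thus $\lesssim dJ^2|I|/\nu\lesssim dJ^3|I|$. Replacing $\theta^\circ$ by $\theta$ changes the vector negligibly. Now use $\mathbb E[q(X)XX^\top]\preceq M$ and sum over the arms.

*(c)* By (4) and (3),
$$\mathbb E\sum_{t\le2n}(\theta_t^\circ-w_t)=(\nu M)^{-1}\mathbb Ew_{2n+1}=(\nu M)^{-1}(I-\nu M)^n\,\mathbb Ew_{n+1}.$$
This is negligible because $\|(I-\nu M)^n\|\le e^{-J}$. ∎

**Proof of Lemma 2.5.** Put $\psi_I(r)=[\Phi(Y_I+rg_I)-\Phi(Y_I)]/r$, so that
$$\langle\nabla\Phi(Y_I^+),g_I\rangle=\psi_I(c_I)-D_I/c_I.\tag{5}$$
We show by induction that every block $I$ satisfies
$$\sum_{t\in I}\langle\nabla\Phi(Y_t+2g_t),g_t\rangle\le\psi_I(c_I)-\frac1{4J}\sum_{I'\subseteq I}D_{I'}.$$
For a singleton, $c_I=2$ and the claim follows from (5).

Otherwise, let $I_1,I_2$ be the halves of $I$. Their common weight $c'$ satisfies $c_I+1/J\le c'\le2$. Since $Y_{I_1}=Y_I$ and $Y_{I_2}=Y_I+c'g_{I_1}$, we have $\psi_{I_1}(c')+\psi_{I_2}(c')=\psi_I(c')$. The tangent inequality at $Y_I^+$ and (5) give
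$$c'\psi_I(c')\le c_I\psi_I(c_I)+(c'-c_I)\big(\psi_I(c_I)-D_I/c_I\big).$$
Hence $\psi_I(c')\le\psi_I(c_I)-D_I/(4J)$, which completes the induction. Finally, the values $\psi_I(1)$ telescope over the epochs. ∎

From now on, let $\Phi(L,\beta)=\mathbb E\min_a\langle a,L+\beta Z\rangle$ for $\beta>0$. This function is concave. The minimizer is almost surely unique, so $\nabla\Phi=(p,-H)$, where
$$p(L,\beta)=\mathbb E\,a(L+\beta Z),\qquad H(L,\beta)=-\mathbb E\langle a(L+\beta Z),Z\rangle.$$
The map $p$ is continuously differentiable in $L$, being a convolution with the logistic density. Write $\|(L,\beta)\|_*=\|L\|_\infty+2J|\beta|$ and $\mathcal Z=\{\|Z\|_\infty\le2J\}$. Both $\mathbb P(\mathcal Z^c)$ and $\mathbb E[\|Z\|_\infty\mathbf 1_{\mathcal Z^c}]$ are negligible.

**Lemma A.1 (Stability of the potential).** *For $Y=(L,\beta)$ and $Y'=(L',\beta')$:*

*(a) $\mathbb P\big(a_k(L+\beta Z)>a_k(L'+\beta'Z),\ \mathcal Z\big)\le\sigma\|Y-Y'\|_*\,p_k(Y)/\beta$.*

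*(b) $-\nabla^2_L\Phi(Y)\preceq(\sigma/\beta)\operatorname{diag}p(Y)$.*

*(c) $H(Y)\le4J\sum_kp_k(Y)(1-p_k(Y))$, up to a negligible term.*

**Proof.** For any $\mu>\|Y-Y'\|_*$, the event in (a) implies that $k$ belongs to $a(L+\beta Z)$ but not to $S_\mu(L+\beta Z)$. By Lemma 2.3, this has probability at most $(1-e^{-\sigma\mu/\beta})p_k(Y)$, which proves (a).

When $\beta'=\beta$, the same argument does not need $\mathcal Z$. Letting $L'\to L$ gives $\|\nabla_Lp_k\|_1\le\sigma p_k/\beta$. A symmetric matrix is dominated by the diagonal matrix of its absolute row sums, which proves (b).

For (c), use $H=-\sum_k\mathbb E[(a_k-p_k)Z_k]$ and $\mathbb E|a_k-p_k|=2p_k(1-p_k)$. ∎

**Proof of Lemma 2.6.** Let $\bar f$ be the number of epochs that start by time $\tau$. After $\tau$, set $\theta_t=0$, $y_t=0$ and $b_t=0$, and continue the idealized run to the end of epoch $\bar f+1$. By then, filters $1,\dots,\bar f$ have expired, and filter $\bar f+1$ is identically zero.

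*Step 1: the good event.* For a fixed context $x$, set $Y_t=(W_tx,\beta_t)$, $g_t=(w_tx,b_t)$ and $p_t=p(Y_t)$. Let $\mathcal G(x)$ be the event that $\|w_t^fx\|_\infty\le3J$ for all $f$ and $t\in\Lambda_f$. By Lemma 2.4(a), Markov's inequality and a union bound, its complement has negligible probability. On $\mathcal G(x)$,
$$\|g_t\|_*\le8J,\qquad\|Y_t-Y_{t_f}\|_*\le32Jn_f<\beta_{t_f}/\sigma\qquad(t\in\Lambda_f).\tag{6}$$
The context $X_t$ is independent of all earlier filter values. So the second bound also holds at $x=X_t$, except with negligible probability. On $\mathcal Z$, Lemma 2.3 then gives $S_t^i\le A_t$. The real and idealized runs therefore coincide except with negligible probability.

In Steps 2 and 3, we fix $x$ and $u=u(x)$, work on $\mathcal G(x)$, and omit negligible terms.

*Step 2: regret on the estimates.* Let $t$ lie in epoch $i$, and let $a,a^+$ be the perturbed minimizers at $Y_t$ and $Y_t+2g_t$. Applying Lemma A.1(a) in both directions gives
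$$\langle\nabla\Phi(Y_t)-\nabla\Phi(Y_t+2g_t),g_t\rangle=\mathbb E_Z\langle a-a^+,w_tx+b_tZ\rangle\le8J\cdot\frac{32m\sigma J}{\beta_{t_i}}\le\frac{2m}{n_i}.$$
We also have $\Phi(L,\beta)\le\langle u,L\rangle$ and $-\Phi(0,\beta_1)\le3mJ\beta_1$. Lemma 2.5 now yields
$$\sum_t\langle p_t-u,w_tx\rangle\le3mJ\beta_1+\sum_{t\le\tau}b_tH(Y_t)+2m(\bar f+1)-\frac1{4J}\sum_ID_I.\tag{7}$$

*Step 3: the estimation errors.* For $t\in\Lambda_f$, the difference $p_t-p_{t_f}$ is the sum of $p(Y_I^+)-p(Y_I)$ over the blocks $I\in\mathcal P_t$ that start at or after $t_f$. For such a block, let $I^f=\{t\in\Lambda_f:I\in\mathcal P_t\}$.

These sets are intervals of length at most $n_f$. They are determined by $t_f$ and $n_f$, because the blocks correspond to the binary digits of $t-t_f$. In particular, $\sum_I|I^f|\le2n_f(J+1)$. Regrouping gives
$$\sum_t\langle p_t-u,\ell_t(x)-w_tx\rangle=\sum_{f\le\bar f}\Big[\langle p_{t_f}-u,\varepsilon^f_{\Lambda_f}\rangle+\sum_I\langle p(Y_I^+)-p(Y_I),\varepsilon^f_{I^f}\rangle\Big].\tag{8}$$

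Fix $f$ and $I$, and put $v=-8J\varepsilon^f_{I^f}$, so that $\|v\|_\infty\le32J^2n_f$. By (6), every point $Y'$ between $Y_I$ and $Y_I+(v,0)$ satisfies
$$\|Y'-Y_{t_f}\|_*\le64J^2n_f\le\beta_{t_f}/(2\sigma).$$
Its last coordinate is at least $\beta_{t_f}$, so Lemma A.1(a) gives $p_k(Y')\le2p_{t_f,k}+2\mathbb P(\mathcal Z^c)$. Lemma 2.3 gives $q_k^f\ge\alpha_f+p_{t_f,k}/6$. Hence $p(Y')\le12q^f$.

By Lemma A.1(b) and the tangent inequality at $Y_I^+$,
$$\langle p(Y_I),v\rangle-\frac{6\sigma}{\beta_{t_f}}\sum_kq_k^fv_k^2\ \le\ \Phi(Y_I+(v,0))-\Phi(Y_I)\ \le\ D_I+\langle p(Y_I^+),v\rangle.$$
Substituting for $v$ and using the definition of $n_f$, we obtain
$$\langle p(Y_I^+)-p(Y_I),\varepsilon^f_{I^f}\rangle\le\frac{D_I}{8J}+\frac1{Jn_f}\sum_kq^f_k\,(\varepsilon^f_{I^f,k})^2.\tag{9}$$
Each block appears in (8) for at most two filters. The negative term in (7) therefore absorbs all the terms $D_I/(8J)$.

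*Step 4: expectations.* Substitute an independent $X_0\sim\mathcal D$ for $x$. Since the policy and $\theta_t$ are predictable, the expectation of $\sum_t\langle p_t-u(X_0),\ell_t(X_0)\rangle$ is the regret of the actions $\bar A_t$ against $u$.

The complement of $\mathcal G(X_0)$ contributes negligibly, by Cauchy–Schwarz and Lemma 2.4(a). Since $\{f\le\bar f\}\in\mathcal F_{t_f-1}$, Lemma 2.4(c) makes the terms $\langle p_{t_f}-u,\varepsilon^f_{\Lambda_f}\rangle$ negligible in expectation. By Lemma 2.4(b), the quadratic terms in (9) contribute $O(KdJ^3)$ per filter.

Next, $\mathbb E[h_t\mid\mathcal F_{t-1}]$ is the average over contexts of $\sum_kp_{t,k}(1-p_{t,k})$. Write $h=\sum_{t\le\tau}h_t$. Since $h_t\le m\le V$, we have $\sum_{t\le\tau}b_th_t\le2\sqrt{Vh}$. By Lemma A.1(c) and Jensen's inequality, the terms $b_tH(Y_t)$ contribute $O(J\sqrt{Vz})$.

Forcing a group $E$ into $\bar A_t$ changes at most $2m$ coordinates. For a matroid, it changes at most $2|E|$, by augmentation. Exploration therefore costs at most $\kappa\alpha_fn_f\lesssim\kappa J^2/\lambda$ per epoch. Since $m\le Kd\le\kappa/\lambda$, both regrets in the lemma are
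$$\lesssim mJ\beta_1+J\sqrt{Vz}+\frac{\kappa J^3}\lambda\,\mathbb E\bar f.$$

*Step 5: counting epochs.* Let $b_*=(1+h/V)^{-1/2}$. For $f\le\bar f$ we have $\beta_{t_f}\ge t_fb_*$, so
$$t_{f+1}\ge t_f\Big(1+\frac{b_*}{256\sigma J^2}\Big).$$
Thus $\bar f\lesssim\sigma J^3/b_*$, and the last term of Step 4 is $\lesssim JV\sqrt{1+z/V}\le JV+J\sqrt{Vz}$. Both $JV$ and $mJ\beta_1$ are $\lesssim\sigma mNJ^6/\lambda$, because $\kappa\le2mN$. ∎

**Proof of Theorem 2.1.** Write the bound of Lemma 2.6 as $r_1\sqrt z+r_0$. Part (i) follows from $z\le mT$.

For (ii), the triangle inequality gives $z\le\mathbb E\sum_{t\le\tau}\|\bar A_t-u^\star(X_t)\|_1$. The regret of $\bar A_t$ against $u^\star$ is therefore at least $\Delta z-2C$. From $\Delta z\le r_1\sqrt z+r_0+2C$ we get
$$\sqrt z\le\frac{r_1}\Delta+\sqrt{\frac{r_0+2C}\Delta},\qquad\text{and hence}\qquad r_1\sqrt z+r_0\lesssim\frac{r_1^2}\Delta+r_1\sqrt{\frac C\Delta}+r_0.$$
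Both arguments also apply to the random horizons of Lemma 2.6.

The sum in Step 1 of Algorithm 1 is maintained like a binary counter, with $O(J)$ stored matrices and $O(1)$ amortized merges per round. Step 2 uses two oracle calls. Each of the two certificates uses two calls, or at most $m+1$ for a matroid. Step 4 uses at most one call, namely $a(\mathbf 1-2\bar A_t-(K+1)S_t^i)$. ∎

**Proof of Theorem 2.2.** Take $J$ to be a large multiple of $\ln(KdT)$, and set $\lambda=1/(80Jd)$. We first construct an ellipsoid that captures half of the distribution and on which (1) holds after a change of coordinates.

*Rescaling.* Start with $Q=I/4$. In each stage, use an eigendecomposition to write $Q=B^\top B$ with $BB^\top$ diagonal, and put
$$\Gamma=e^{-2J}BB^\top,\qquad\tilde X=BX\,\mathbf 1\{X^\top QX\le1\},\qquad\tilde\Sigma=\mathbb E[\tilde X\tilde X^\top].$$
Compute the empirical version $\hat\Sigma$ from $24J/\lambda$ fresh contexts. Stop if $\hat\Sigma+\Gamma\succeq2\lambda I$. Otherwise, choose a unit vector $v$ with $v^\top(\hat\Sigma+\Gamma)v<2\lambda$, and replace $Q$ by $Q+B^\top vv^\top B$.

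An update doubles $\det Q$ and increases $e^{-2J}\|Q\|$ by at most $v^\top\Gamma v\le2\lambda$. After $j\le4Jd$ updates, we therefore have $\|Q\|\le e^{2J}$, and so $2^j4^{-d}\le e^{2Jd}$. This fails at $j=4Jd$. Hence there are fewer than $4Jd$ updates, and the procedure uses $\widetilde O(d^2)$ contexts.

The matrix Chernoff bound (Tropp, 2012) states that the average of $n$ independent positive semidefinite matrices with mean $I$ and norm at most $R$ lies between $I/2$ and $3I/2$, except with probability $2de^{-n/(12R)}$. Apply it to $\tilde X\tilde X^\top+\lambda I$, normalized by its mean, with $R=2/\lambda$. Except with negligible probability, every stage satisfies
$$\tfrac12(\tilde\Sigma+\lambda I)\preceq\hat\Sigma+\lambda I\preceq\tfrac32(\tilde\Sigma+\lambda I).$$
Each update then increases $\mathbb E\min\{1,X^\top QX\}$ by at most $v^\top\tilde\Sigma v\le5\lambda$. This expectation starts at no more than $1/4$, so it ends at no more than $1/2$. The final ellipsoid $\{x:x^\top Qx\le1\}$ thus has probability at least $1/2$.

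The stopping rule gives $\tilde\Sigma+\Gamma\succeq\lambda I$, and conditioning on the ellipsoid only increases $\tilde\Sigma$. For the contexts $Bx$, the coefficients become $\theta'=B^{-\top}\theta$. Since $I/4\preceq Q\preceq e^{2J}I$,
$$\|\theta'\|_2\le2,\qquad\Gamma\preceq I,\qquad\|\Gamma\theta'\|_2=e^{-2J}\|B\theta\|_2\le e^{-J}.$$
Thus (1) holds.

*Layers.* Build $\lceil\log_2T\rceil$ such ellipsoids in turn, each from the contexts that miss all earlier ones. A context is handled by the copy of Algorithm 1 attached to the first finished ellipsoid containing it. If there is none, play any action and use the context to build the next ellipsoid.

At most $\widetilde O(d^2)$ rounds are used for construction. In expectation, $O(1)$ contexts miss all the ellipsoids. These rounds cost $\widetilde O(md^2)$ regret.

For each copy, include the time of its next round, and that round's coefficients, in its filtration. Its next context is independent of this information and has a fixed law. Its total number of rounds is then a horizon of the kind allowed in Lemma 2.6. So the bounds of Theorem 2.1 apply to each copy, and we sum them.

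Routing takes $\widetilde O(d^2)$ time. Each eigendecomposition takes $\widetilde O(d^3)$ time and is charged to a stage of at least $d$ rounds. ∎

### A.2 Proofs and Auxiliary Results for Section 3

**Proof of Theorem 3.1.** Fix a call to Algorithm 2, and write $L=W_{t_f}X_t$ and $\beta=\beta_{t_f}$. Almost surely the order of the arms has no ties. If $k'$ precedes $k$, then $L_{k'}\le L_k+2\le L_k+\beta$.

*Buckets.* The order is independent of the random strings, because the indexed points are frozen and $X_t$ is fresh. A given level-$j$ bucket contains $J$ or more of the first $2^j$ arms with probability at most $1/J!$. Except with negligible probability, this happens for no bucket. In particular, every bucket at level $j_{\max}$ then has fewer than $J$ arms.

Let $j(k)$ be the least level at which $k$ is among the first $J$ arms of its bucket. On the above event, $j(k)$ exists. Moreover, $j(k)\ge1$ implies that $k$ is not among the first $2^{j(k)-1}$ arms overall.

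*Correctness.* Algorithm 2 keeps the arms independently, arm $k$ with probability $\pi_{j(k)}$. For the analysis, give each remaining arm the noise $\zeta_k=F^{-1}(U_k)$, with $U_k$ uniform on $(\pi_{j(k)},1)$. Given the past, the strings and the context, the completed noise vector has independent logistic coordinates.

Consider a level $j$ with $\pi_j<1$. Among the first $2^{j-1}$ arms, the number with noise at most $F^{-1}(\pi_j)-3$ is binomial, with mean at least
$$2^{j-1}e^{-3}\pi_j\ge8mJ.$$
By the Chernoff bound, this number exceeds $m$ except with probability $e^{-J}$.

Put $v=L+\beta Z$. It follows that, for every arm $k$ that is not kept, at least $m+1$ arms have score at most $v_k-2\beta$. The kept arms therefore include the best $m+1$ arms under $v$, and these determine the certificate.

By (6), the current perturbed scores are within $\beta/2$ of $v$, except with negligible probability. The best $m$ arms under the current scores are then kept as well. Hence the implementation reproduces a run of Algorithm 1, except with negligible probability.

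*Cost of the search.* The first $J$ arms of a bucket can be listed by best-first search over its sub-buckets, keyed by their minima, with a direct scan at the last level. Every expanded bucket contains one of these $J$ arms. A listing therefore uses $O(J^2)$ index queries and $\widetilde O(d)$ further time. The expected number of marked pairs is $O(mJ^3)$. So a call takes expected time $\widetilde O(m(\mathsf Q(K)+d))$ and keeps $\widetilde O(m)$ arms in expectation.

*Cost of the updates.* We touch an arm only when it is kept, when it is marked by some $S_t^f$, or when a filter starts or expires. In epoch $i$, the row $W_{t,k}-W_{t_i,k}$ is a linear combination of the partial sums $\sum_{t_i\le s<r}w_{s,k}$ at the endpoints
$$r=t_i+2^j\lfloor(t-t_i)/2^j\rfloor,\qquad0\le j\le J.$$
Each arm stores these sums and its filter rows as of its last touch. At the next touch, each endpoint is either unchanged or later than the last touch. In between, the filter rows were only multiplied by the diagonal matrix $I-\nu\Gamma$. The new values are therefore geometric sums, computable in $\widetilde O(d)$ time. Exploration takes $\widetilde O(m)$ time, since each group has at most $m$ arms.

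Touching all arms and building all indexes costs $\widetilde O(\mathsf P(K))$ per epoch. Every epoch lasts at least $N/\lambda\ge Kd/m$ rounds. Charging this cost to the preceding epoch, or to the initialization for the first epoch, proves the claim. The same argument applies to each copy in Theorem 2.2. ∎

**Proof of Corollary 3.2.** For $d\le3$, extreme-point queries admit $\mathsf P(n)=O(n\log n)$ and $\mathsf Q(n)=O(\log n)$ (Dobkin and Kirkpatrick, 1990). For fixed $d\ge4$, they are ray-shooting queries in the polar polytope. These admit $\mathsf P(n)=O(n^{1+\gamma})$ and $\mathsf Q(n)=O(n^{1-1/\lfloor d/2\rfloor+\gamma})$ (Agarwal and Matoušek, 1993). Substitute these bounds into Theorem 3.1. ∎

**Proof of Theorem 3.3.** We use the dimension reduction for orthogonal vectors of L. Chen (2018), in the following form. Fix $c'$ and let $r=7^{\log^*n}$. There are a map $\psi:\{0,1\}^{c'\log n}\to\mathbb Z^r$ and a set $\mathcal V\subset\mathbb Z$, both computable in time $n^{o(1)}$ and with entries of magnitude $n^{o(1)}$, such that
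$$\langle s,s'\rangle=0\iff\langle\psi(s),\psi(s')\rangle\in\mathcal V.$$

Suppose the learner exists for some $\gamma\in(0,1)$, with $K=n$ and $d=(r+1)^2$. Associate the arms with the sets $s'_1,\dots,s'_n$ of the second list. For each $v\in\mathcal V$, define a bandit instance with contexts and coefficients
$$x(s)=(\psi(s),1)^{\otimes2}/B,\qquad\theta_k=(\psi(s'_k),-v)^{\otimes2}/B,$$
where $B=n^{o(1)}$ makes all norms at most one. The loss
$$\langle x(s),\theta_k\rangle=\big(\langle\psi(s),\psi(s_k')\rangle-v\big)^2/B^2$$
is either zero or at least $B^{-2}$. A set $s$ fails to be a hitting set exactly when some arm has zero loss at $x(s)$ in some instance.

Choose $T=n^{1+o(1)}$ so that $T\ge8n\ln(4n)$ and the learner's regret is at most $T/(8B^2|\mathcal V|)$. Maintain a sublist $\mathcal U$ of the first list, initially the whole list, and repeat the following pass.

1. Test one random member of $\mathcal U$ by brute force. Accept if it is a hitting set.
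2. Draw $T$ uniform members of $\mathcal U$, and run the learner on these contexts for every $v\in\mathcal V$.
3. Delete every set that incurred a zero loss. Reject if $\mathcal U$ is empty.

The answer is always correct, and a pass takes expected time $n^{2-\gamma+o(1)}$. It remains to bound the number of passes.

If at least a quarter of $\mathcal U$ consists of hitting sets, the pass accepts with probability at least $1/4$. Suppose otherwise. By the Chernoff and Markov inequalities, with probability at least $1/4$, every member appears at least $T/(2|\mathcal U|)$ times and the total regret over all runs is at most $T/(4B^2)$.

Each surviving non-hitting set contributes at least $T/(2|\mathcal U|B^2)$ to that regret. So at most $|\mathcal U|/2$ of them survive, and $\mathcal U$ shrinks to at most three quarters of its size.

The expected number of passes is therefore $O(\log n)$. This solves Hitting Set in expected time $O(n^{2-\gamma/2})$ for every $c'$, contradicting the conjecture. ∎
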